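\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\topkind}{\operatorname{TopKInd}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{\textbf{A Short Proof of Logarithmic Regret for Auxiliary-Loss-Free\\ Load Balancing of Sparse Mixture-of-Experts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sparse Mixture-of-Experts (s-MoE) layers send each token to a few experts, and they run efficiently only if the experts receive similar loads. Auxiliary-Loss-Free Load Balancing (ALF-LB) evens out the loads by adjusting one bias per expert. \citet{hz} proved a logarithmic expected regret bound for ALF-LB by computing the Hessian of its expected loss. We prove their theorem, with the same step-size and constant, without differentiating any expectation. When the biases move along a segment, a token's shifted scores trace straight lines, and its routing changes only where two lines cross. One affine change of two variables gives the expected gain from these crossings, and the regret then telescopes. Separately, we examine the theorem's assumption that the biases remain close together. It fails with positive probability, but it can be enforced by a projection at no cost in the bound, or dropped at the cost of an additive constant.
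\end{abstract}

\section{Introduction: s-MoEs and the Regret of Load Balancing}

Many large AI models owe their size to s-MoE layers \citep{shazeer}. Such a layer holds $E$ subnetworks, called experts, and a router passes each token to only $K$ of them. The parameter count can therefore grow while the work per token stays fixed. Much of this saving is lost if the router favors a few experts, because the others occupy hardware and receive little training.

\subsection{Balancing by Biases: Background and Related Work}

One remedy is to penalize imbalance in the training objective \citep{shazeer,fedus}. \citet{wang} introduced ALF-LB, which leaves that objective alone and shifts the routing scores. \citet{hz} interpreted the shifts as dual variables of an assignment problem. Their analysis treats fixed scores first and culminates in a logarithmic regret bound for random scores, their Theorem~17, which is our subject.\footnote{Statement numbers refer to the version of \citet{hz} dated April 28, 2026.} Later work studies the biases through feedback control \citep{hou} and quantile updates \citep{neitemeier}. We know of no other proof of the regret bound.

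\subsection{The ALF-LB Algorithm}

A batch has $T$ tokens, so the target load is $L=KT/E$. In the version covered by the regret bound, round $n$ has three steps:
\begin{enumerate}
\item Observe the affinity score $\gamma^{(n)}_{ik}$ of each token $i$ for each expert $k$.
\item Send token $i$ to the $K$ experts for which $\gamma^{(n)}_{ik}+p^{(n)}_k$ is largest.
\item Subtract from each bias $p^{(n)}_k$ a step-size $\epsilon^{(n)}$ times the excess of that expert's load over $L$.
\end{enumerate}

\subsection{Contributions and Organization of Paper}

Most of the work in the original proof goes into strong convexity of the expected loss. \citet{hz} differentiate this loss by dominated convergence (Proposition~12). They expand the resulting selection probabilities over subsets of experts, differentiate again, and cancel terms between subsets of adjacent sizes (Proposition~14). They then bound the Hessian below using continuity and compactness (Section~5.6).

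We replace these steps with a direct count of what one token gains by changing experts (Lemma~\ref{lem:swap} and Corollary~\ref{cor:quad}). The squares $(\delta_k-\delta_\ell)^2$ in their Hessian formula then have a plain explanation: one factor comes from the gain when $k$ replaces $\ell$, and the other from the probability that it does. No cancellation occurs, and no smoothness of the expected loss has to be checked.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:proof} contains the entire proof (Theorem~\ref{thm:regret}). Section~\ref{sec:diam} is a supplement on the assumption that the biases stay close together; the proof does not depend on it.

\subsubsection{Line Crossings and Remainder Identities: Connections and Related Works}

We borrow the notion of \emph{switching benefit} from the deterministic analysis of \citet[Theorem~1 and Proposition~2]{hz}, who split it over an arbitrary pairing of entering and exiting experts. They do not use it for random scores. Pairing the experts as they cross along a segment is what makes its expectation computable.

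Following the top $K$ of a family of lines is the classical $k$-level picture of parametric optimization \citep[see][]{eppstein}, and our count of crossings is an elementary instance of the Kac--Rice method \citep[see][]{azais}. Exact remainders for piecewise linear losses appear in \citet{knight} and, for online linear programs, in \citet{liye}; both treat scalar thresholds, which correspond to $E=2$. For $K=1$, the expected loss is a semi-discrete transport dual, whose curvature is studied by \citet{kmt} and used for stochastic gradient descent by \citet{genans}. Our final summation, like that of Han and Zhong, is the standard one of \citet{hak}. We invoke no result from these works.

\section{The Online Framework}\label{sec:setup}

\subsection{Notation}

Let $1\le K<E$. Write $\topkind(z)$ for the indices of the $K$ largest entries of $z\in\R^E$, with any fixed rule for ties, and put $\Gamma^{(n),i}=(\gamma^{(n)}_{ik})_{k=1}^E$. The loss and load error in round $n$ are
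\[
f^{(n)}(p)=\sum_{i=1}^T\ \sum_{k\in\topkind(\Gamma^{(n),i}+p)}\bigl(\gamma^{(n)}_{ik}+p_k\bigr)-L\sum_k p_k,
\qquad g^{(n)}_k(p)=A^{(n)}_k(p)-L,
\]
where $A^{(n)}_k(p)$ is the number of tokens sent to expert $k$ under the biases $p$. Fix $\kappa\in(0,1]$, let $\diam(p)=\max_jp_j-\min_jp_j$, and define the closed convex sets
\[
\calZ=\Bigl\{p\in\R^E:\sum_kp_k=0\Bigr\},\qquad \calD=\{p\in\calZ:\diam(p)\le1-\kappa\}.
\]
Starting from a fixed $p^{(1)}\in\calC$, the update is
\begin{equation}\label{eq:update}
p^{(n+1)}=\proj_{\calC}\bigl(p^{(n)}-\epsilon^{(n)}g^{(n)}(p^{(n)})\bigr).
\end{equation}
Han and Zhong take $\calC=\calZ$, and we also allow $\calC=\calD$. With $p^*$ a minimizer of $\mathbf f(p)=\E[f^{(n)}(p)]$ on $\calZ$, the regret is
\[
R_N=\sum_{n=1}^N\bigl(f^{(n)}(p^{(n)})-f^{(n)}(p^*)\bigr).
\]

\subsection{Assumptions and Constants}

As in \citet[Sections~5.2 and~5.6]{hz}, all scores are independent. The scores of expert $k$ lie in $(0,1)$ and have a bounded density $\varphi_k$ that is continuous and positive there, with distribution function $\Phi_k$. Let $\Gamma$ denote a generic score vector. For $k\ne\ell$, let $B_{k\ell}(v;p)$ be the probability that exactly $K-1$ indices $j\notin\{k,\ell\}$ satisfy $\Gamma_j+p_j>v$, and set
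\begin{equation}\label{eq:w}
w_{k\ell}(p)=\int_\R\varphi_k(v-p_k)\,\varphi_\ell(v-p_\ell)\,B_{k\ell}(v;p)\,dv.
\end{equation}
The constants in their theorem are
\[
c_K=\inf_{p\in\calD}\min_{k<\ell}w_{k\ell}(p),\qquad \mu_K=Tc_KE,\qquad \sigma^2=T^2\bigl(K-K^2/E\bigr).
\]
Their \emph{diameter assumption} (Section~5.5) places the biases in $\calD$, and their Lemma~16 relies on it for both $p^{(n)}$ and $p^*$. We will say explicitly where we use it.

\section{Regret Analysis via Expert Swaps}\label{sec:proof}

\subsection{Loss Characterization}

For a token with scores $\Gamma$, write $\alpha(p)=\topkind(\Gamma+p)$. If the biases change from $p$ to $q$, its \emph{switching benefit} is
\[
b(p,q)=\sum_{k\in\alpha(q)}(\Gamma_k+q_k)-\sum_{k\in\alpha(p)}(\Gamma_k+q_k)\ \ge\ 0.
\]
Let $b^{(n)}_i$ be this quantity for token $i$ in round $n$. Changing the biases with the routing frozen, and then rerouting, gives
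\begin{equation}\label{eq:split}
f^{(n)}(q)-f^{(n)}(p)=\bigl\langle g^{(n)}(p),q-p\bigr\rangle+\sum_{i=1}^Tb^{(n)}_i(p,q).
\end{equation}

\subsection{The Expected Switching Benefit}

\begin{lem}\label{lem:swap}\textbf{(Swap Formula)}
For $p,q\in\R^E$ and $\delta=q-p$,
\[
\E[b(p,q)]=\sum_{k<\ell}(\delta_k-\delta_\ell)^2\int_0^1(1-t)\,w_{k\ell}(p+t\delta)\,dt.
\]
\end{lem}

\begin{proof}
Draw the $E$ lines $z_j(t)=\Gamma_j+p_j+t\delta_j$. Almost surely, no two meet at $t=0$ or $t=1$ and no three share a point, since each such coincidence confines $\Gamma$ to a hyperplane. As $t$ runs from $0$ to $1$, the set $S$ of the $K$ highest lines therefore passes from $\alpha(p)$ to $\alpha(q)$ by finitely many single swaps. Line $k$ replaces line $\ell$ exactly when $\delta_k>\delta_\ell$ and the two meet at a point $(t,v)$, with $0<t<1$, that has exactly $K-1$ other lines above it. This swap raises $\sum_{j\in S}z_j(1)$ by
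\[
z_k(1)-z_\ell(1)=(1-t)(\delta_k-\delta_\ell),
\]
and $b(p,q)$ is the total of these gains.

Fix $k,\ell$ with $\delta_k>\delta_\ell$. Their meeting point $(t,v)\in\R^2$ is related to their scores by the affine bijection
\[
\Gamma_k=v-p_k-t\delta_k,\qquad \Gamma_\ell=v-p_\ell-t\delta_\ell,
\]
whose Jacobian has absolute value $\delta_k-\delta_\ell$. The meeting point thus has density
\[
(\delta_k-\delta_\ell)\,\varphi_k(v-p_k-t\delta_k)\,\varphi_\ell(v-p_\ell-t\delta_\ell).
\]
The other lines are independent of it, and exactly $K-1$ of them pass above $(t,v)$ with probability $B_{k\ell}(v;p+t\delta)$. Multiply the gain, the density and this probability, and integrate over $v\in\R$ and $t\in(0,1)$. By \eqref{eq:w}, the result is the stated term for the pair $\{k,\ell\}$. Pairs with $\delta_k=\delta_\ell$ never swap and contribute zero to both sides.
\end{proof}

\begin{cor}\label{cor:quad}\textbf{(Quadratic Benefit)}
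We have $\mu_K>0$, and $T\,\E[b(p,q)]\ge\frac{\mu_K}{2}\|q-p\|^2$ for all $p,q\in\calD$.
\end{cor}

\begin{proof}
The functions $\varphi_j$, $\Phi_j$ and $1-\Phi_j$ have a common lower bound $a>0$ on $I=[\kappa/3,1-\kappa/3]$. If $p\in\calD$ and $v-\max_jp_j\in[\kappa/3,2\kappa/3]$, then every $v-p_j$ lies in $I$, so the integrand of \eqref{eq:w} is at least $a^2\cdot a^{E-2}$. Hence $c_K\ge\kappa a^E/3>0$.

For $p,q\in\calD$, the segment between them lies in $\calD$, so each integral in Lemma~\ref{lem:swap} is at least $c_K/2$. Finally, $\sum_{k<\ell}(\delta_k-\delta_\ell)^2=E\|\delta\|^2$ because $\sum_k\delta_k=0$.
\end{proof}

\subsection{The Regret Bound}

\begin{thm}\label{thm:regret}\textbf{(Logarithmic Regret)}
Run \eqref{eq:update} with $\epsilon^{(n)}=1/(\mu_Kn)$ and $\calC\in\{\calZ,\calD\}$, and suppose $p^*\in\calD$. If the iterates lie in $\calD$, then for every $N\ge1$,
\begin{equation}\label{eq:regret}
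\E[R_N]\le\frac{\sigma^2}{2\mu_K}(1+\ln N).
\end{equation}
With no assumption on the iterates, \eqref{eq:regret} holds after adding $\frac{\mu_K}{2}\sum_{n\le N}\rho_n$ to its right side, where
\[
\rho_n=\E\bigl[\|p^{(n)}-p^*\|^2\,\mathbf 1\{p^{(n)}\notin\calD\}\bigr].
\]
\end{thm}

\begin{proof}
Put $x_n=p^{(n)}-p^*$, $g_n=g^{(n)}(p^{(n)})$ and $\Delta_n=\E\|x_n\|^2$. The loads $A_k$ lie in $[0,T]$ and sum to $KT=EL$, so
\[
\|g_n\|^2=\sum_kA_k^2-EL^2\le KT^2-EL^2=\sigma^2.
\]
Projection onto $\calC$ does not increase the distance to $p^*$, so $\|x_{n+1}\|^2\le\|x_n-g_n/(\mu_Kn)\|^2$. Expanding the square gives
\[
\E\langle g_n,x_n\rangle\le\frac{\mu_Kn}{2}(\Delta_n-\Delta_{n+1})+\frac{\sigma^2}{2\mu_Kn}.
\]
The scores of round $n$ are independent of $p^{(n)}$. Using Corollary~\ref{cor:quad} when $p^{(n)}\in\calD$, and $b\ge0$ otherwise,
\[
\E\sum_ib^{(n)}_i(p^{(n)},p^*)\ge\frac{\mu_K}{2}(\Delta_n-\rho_n).
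\]
By \eqref{eq:split}, subtracting the last two displays yields
\[
\E\bigl[f^{(n)}(p^{(n)})-f^{(n)}(p^*)\bigr]\le\frac{\mu_K}{2}\bigl((n-1)\Delta_n-n\Delta_{n+1}\bigr)+\frac{\sigma^2}{2\mu_Kn}+\frac{\mu_K}{2}\rho_n.
\]
Sum over $n\le N$. The first terms telescope to $-\mu_KN\Delta_{N+1}/2\le0$, and $\sum_{n\le N}1/n\le1+\ln N$. If the iterates lie in $\calD$, every $\rho_n$ is zero.
\end{proof}

For $\calC=\calZ$, the first assertion is Theorem~17 of \citet{hz}, whose proof is now complete.

\section{Analysis of the Diameter Assumption}\label{sec:diam}

Han and Zhong support the diameter assumption by experiment. We kept $\rho_n$ and the option $\calC=\calD$ in Theorem~\ref{thm:regret} because, within the model, the assumption is only an idealization.

\subsection{Exits from the Domain}

\begin{prop}\textbf{(Possible Exit)}
If $\calC=\calZ$, $p^{(1)}\in\calD$ and $\epsilon^{(1)}=1/\mu_K$, then $p^{(2)}\notin\calD$ with positive probability.
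\end{prop}

\begin{proof}
Let $d=1-\kappa$. When $\diam(p)\le d$, each shifted score can fall on either side of $\max_jp_j+\kappa/2$, so every set of $K$ experts is selected with positive probability.

We claim that $c_KEd<1$, and may assume $d>0$. Take $q=(d,0,\dots,0)$ and $p=-q$. The weights \eqref{eq:w} are unchanged by a common shift of the biases, so they are at least $c_K$ between $p$ and $q$. By Lemma~\ref{lem:swap} and the definition of $b$,
\[
4(E-1)c_Kd^2\le\E[b(p,q)+b(q,p)]=2d\,\bigl(\Pr(1\in\alpha(q))-\Pr(1\in\alpha(p))\bigr)<2d.
\]
The claim follows because $E\le2(E-1)$.

Now choose $k\ne\ell$ with $p^{(1)}_k\ge p^{(1)}_\ell$. With positive probability, all $T$ tokens select $\ell$ and none selects $k$. In that case $p^{(2)}_k-p^{(2)}_\ell\ge T/\mu_K=1/(c_KE)>d$.
\end{proof}

\subsection{Removing the Assumption}

Taking $\calC=\calD$ keeps the iterates in $\calD$, so \eqref{eq:regret} then needs only $p^*\in\calD$. That condition holds for all sufficiently small $\kappa$, as we show next. Write $\bar g(p)=\E[g^{(n)}(p)]\in\calZ$.

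\begin{lem}\label{lem:opt}\textbf{(Location of the Minimizer)}
A minimizer $p^*$ exists, and every minimizer satisfies $\bar g(p^*)=0$ and $\diam(p^*)<1$.
\end{lem}

\begin{proof}
On $\calZ$, the continuous function $\mathbf f(p)$ is at least $T$ times the sum of the $K$ largest entries of $p$. That sum is continuous, positively homogeneous and positive on $\calZ\setminus\{0\}$, so $\mathbf f$ is coercive and attains its minimum. Since $w_{k\ell}\le\sup\varphi_k$, identity \eqref{eq:split} and Lemma~\ref{lem:swap} give
\[
\mathbf f\bigl(p^*-s\bar g(p^*)\bigr)=\mathbf f(p^*)-s\|\bar g(p^*)\|^2+O(s^2).
\]
Hence $\bar g(p^*)=0$.

Label the experts so that $p^*_1\ge\dots\ge p^*_E$. If $p^*_1-p^*_E\ge1$, every token that selects expert $E$ also selects expert $1$. With positive probability, exactly the first $K$ scores exceed $1/2$, and then $1$ is selected and $E$ is not. This gives $\bar g_1(p^*)>\bar g_E(p^*)$, a contradiction.
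\end{proof}

For the original update, the exits cost only a constant. To prove this, we use a Lyapunov function that behaves like a power near the optimum and an exponential far away, a device taken from \citet{gadat}; see also \citet{zhang}.

\begin{prop}\textbf{(Regret without Confinement)}
Let $\calC=\calZ$, $\epsilon^{(n)}=1/(\mu_Kn)$ and $0<\kappa<1-\diam(p^*)$. For every $p^{(1)}\in\calZ$, we have $\rho_n=O(n^{-2})$. Consequently,
\[
\E[R_N]\le\frac{\sigma^2}{2\mu_K}\ln N+O(1).
\]
\end{prop}

\begin{proof}
Choose $r>0$ such that $\calD$ contains the ball of radius $r$ about $p^*$ in $\calZ$. Let $x\in\calZ$ and $s=\|x\|$. Add \eqref{eq:split} for the pairs $(p^*,p^*+x)$ and $(p^*+x,p^*)$ and take expectations. Lemmas~\ref{lem:swap} and~\ref{lem:opt} give
\[
\langle\bar g(p^*+x),x\rangle=T\sum_{k<\ell}(x_k-x_\ell)^2\int_0^1w_{k\ell}(p^*+tx)\,dt\ \ge\ \mu_K\,s\min(s,r).
\]
The $C^2$ function $V(x)=s^4e^{4s/r}$ has gradient $4V(x)(1/s+1/r)\,x/s$ for $x\neq0$. Therefore
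\[
\langle\nabla V(x),\bar g(p^*+x)\rangle\ge4\mu_KV(x).
\]

Below, $C_1,C_2,C_3$ do not depend on $n$ or $x$. The Hessian of $V$ at $y$ is $O(\|y\|^2)$ on bounded sets and $O(V(y))$ for $\|y\|\ge1$. So, within distance $\sigma/(\mu_Kn)$ of $x$, its norm is at most $C_1(\|x\|^2+n^{-2}+V(x))$. Since $g_n\in\calZ$, we have $x_{n+1}=x_n-g_n/(\mu_Kn)$. Put $v_n=\E[V(x_n)]$, which is finite because each $x_n$ is bounded. Taylor's theorem and $\E\|x_n\|^2\le\sqrt{v_n}$ yield
\[
v_{n+1}\le\Bigl(1-\frac4n\Bigr)v_n+\frac{C_2}{n^2}\Bigl(\sqrt{v_n}+\frac1{n^2}+v_n\Bigr)\le\Bigl(1-\frac3n\Bigr)v_n+\frac{C_3}{n^3}
\]
for $n\ge n_0:=\max(3,\lceil2C_2\rceil)$. The second step uses $C_2\sqrt{v_n}/n^2\le v_n/(2n)+C_2^2/(2n^3)$.

Let $M=\max(C_3,n_0^2v_{n_0})$. Since $(n-2)/n^3\le1/(n+1)^2$, induction gives $v_n\le M/n^2$ for $n\ge n_0$. Finally, $p^{(n)}\notin\calD$ forces $\|x_n\|>r$, so $\rho_n\le v_n/r^2$. The regret bound follows from Theorem~\ref{thm:regret}.
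\end{proof}

\end{document}
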